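\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\dKL}{d_{\mathsf{KL}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\Ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{The Sharp Threshold for Universal Testing of Dependency\\ Between Weighted Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

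\begin{abstract}
We study how to test whether two weighted graphs on $n$ unlabeled vertices are dependent when the joint distribution of corresponding edge weights is unknown. The marginals are given, and the joint distribution ranges over an arbitrary class with likelihood ratios at most $n^{o(1)}$ and maximal correlations at most $1-n^{-o(1)}$. For every such class we prove that the minimax risk jumps from one to zero. The jump occurs where the Kullback--Leibler divergence from the convex hull of the \emph{labeled} alternatives to the null crosses $n\log n$. In particular, an optimal test for labeled data, corrected for $n!$ comparisons, attains the threshold. For weights that are uniform on $k$ symbols, it follows that not knowing the joint distribution is free if $k\ll\sqrt{n\log n}$, costs an explicit constant factor if $k\asymp\sqrt{n\log n}$, and can hide a dependency of constant strength if $k\gtrsim n^{3/2}/\sqrt{\log n}$. For $d$-dimensional weights with $\beta$-H\"older joint density, it is free if and only if $\beta\geq d$.
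\end{abstract}

\section{Introduction}

Suppose that we are handed two weighted graphs whose vertex labels have been erased, and are asked whether some hidden correspondence makes their edge weights dependent. The theory of this problem assumes that the joint distribution $\calP$ of two corresponding weights is known. This is a demanding assumption. Each graph reveals its own marginal weight distribution, but we cannot point to a single sample from $\calP$ before the graphs have been aligned. When can dependency be detected without knowing its form, and how much stronger must it be?

For known $\calP$, the problem was introduced by Wu, Xu and Yu \cite{WXY}. Write $\calQ$ for the product of the marginals. Their sharp thresholds for Gaussian weights and dense Erd\H{o}s--R\'enyi graphs both read $\dKL(\calP\|\calQ)=2\log n/n$. Oren-Loberman, Paslev and Huleihel \cite{OPH} gave lower and upper bounds for general known weight distributions. Their first open question asks for universal tests, which do not depend on the generative distributions.

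We determine the information-theoretic limit of such tests. Let $\calP$ range over a class $\calD$ with given marginals. We impose no convexity, symmetry, or bound on the size of $\calD$. We show that the threshold is
\begin{equation}\label{eq:intro}
\inf_{\Pi}\ \dKL\Big(\E_{\calP\sim\Pi}\,\calP^{\otimes\binom n2}\,\Big\|\,\calQ^{\otimes\binom n2}\Big)=n\log n,
\end{equation}
where $\Pi$ ranges over priors on $\calD$. The left-hand side involves neither graphs nor permutations. Thus, whatever the class, erasing the labels has the same effect as lowering the significance level of an ordinary independence test to about $1/n!$. We evaluate \eqref{eq:intro} for large alphabets and for smoothness classes.

The main work is the lower bound, which faces two difficulties that do not arise for known $\calP$. First, a mixture is not a product measure, and a bound on its KL divergence gives little control over the tails of its likelihood ratio. We show that, after optimizing the prior, R\'enyi divergences of different orders can be exchanged at the price of a controlled change in the sample size (Lemma~\ref{lem:opt}). Second, each member of an undetectable class may be far above its own detection threshold. The short cycles of a permutation, and not only its fixed points, can then contribute to the second moment at the leading order. We control them through the characters of the symmetric group acting on the \emph{edges} (Lemma~\ref{lem:many}).

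\paragraph{Related work.} For known distributions, the thresholds for sparse Erd\H{o}s--R\'enyi graphs were found in \cite{DingDu,Feng}. Efficient algorithms and low-degree lower bounds appear in \cite{Trees,DingLi,DDL,OPH}. The analogous problem for unlabeled databases is treated in \cite{PH,JWX} for known distributions, and in \cite{GWX} for a hidden linear dependency. The preprint \cite{Geometry} studies recovery for Gaussian databases with an unknown cross-covariance. It finds a critical dimension of order $\sqrt{n\log n}$, a scale that reappears in Corollary~\ref{cor:alphabet}.

For labeled data, testing against a convex hull goes back to Le Cam \cite{LeCam}, and the second moment method for mixtures is developed in \cite{IS}. The quantity in \eqref{eq:intro} is the worst-case optimal growth rate of \cite{GHK}. Independence testing on finite alphabets at very small levels was solved up to constants in \cite{DGKPP}.

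Our proof borrows several ideas. The orbit decomposition and the truncation on vertex subsets come from \cite{WXY}, and were used for general weights in \cite{OPH}. Differentiating along a curve of exponents is Gross's argument \cite{Gross}, which we run with the logarithmic Sobolev inequality of L.~Wu \cite{Wu}. The character estimate is due to Fomin and Lulov \cite{FL}, and our weighting of cycle lengths is modeled on \cite{LS}.

\paragraph{Notation.} Let $N\triangleq\binom n2$, and let $\mathbb{S}_n$ be the symmetric group on $[n]$. A permutation $\pi\in\mathbb{S}_n$ acts on edges by $\pi\{i,j\}=\{\pi_i,\pi_j\}$, and we put $\s{B}^{\pi}_e\triangleq\s{B}_{\pi e}$. For $U\subset[n]$, $E(U)$ is the set of edges inside $U$. Logarithms are natural, $\varphi(t)\triangleq t\log t-t+1$, and $\Ent(F)\triangleq\E[F\log F]-\E F\log\E F$. Inner products and norms are those of $L^2(\calQ)$ and its tensor powers.

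\section{Problem Formulation}

\paragraph{Probabilistic model.} Let $\mu,\nu$ be probability measures on standard Borel spaces, and let $\calQ\triangleq\mu\times\nu$. Let $\calD$ be a nonempty class of joint distributions with marginals $\mu$ and $\nu$. All of these may depend on $n$. We observe the edge weights $\s{A}=(\s{A}_e)$ and $\s{B}=(\s{B}_e)$ of two complete graphs on $[n]$, and test
\begin{equation}\label{eq:test}
\begin{aligned}
&\calH_0:\ (\s{A}_e,\s{B}_e)\stackrel{\mathrm{i.i.d.}}{\sim}\calQ,\\
&\calH_1:\ (\s{A}_e,\s{B}_{\pi e})\stackrel{\mathrm{i.i.d.}}{\sim}\calP\ \text{ given }\pi\sim\s{Unif}(\mathbb{S}_n),\ \text{ for an unknown }\calP\in\calD.
\end{aligned}
\end{equation}
Put $\calL_\calP\triangleq\mathrm{d}\calP/\mathrm{d}\calQ$ and $h_\calP\triangleq\calL_\calP-1$. The maximal correlation $\rho(\calP)$ is the norm of the operator from $L^2(\nu)$ to $L^2(\mu)$ with kernel $h_\calP$. Throughout, we assume that for some $\Lambda$ with $2\leq\Lambda=n^{o(1)}$,
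\begin{equation}\label{eq:assume}
\calL_\calP\leq\Lambda\quad\text{and}\quad\rho(\calP)\leq1-1/\Lambda\qquad\text{for all }\calP\in\calD.
\end{equation}
The second condition is used only in Theorem~\ref{thm:lower}. It holds, for example, if $\calL_\calP\geq1/\Lambda$. The first condition gives
\begin{equation}\label{eq:KLchi}
\|h_\calP\|^2/(2\Lambda)\leq\dKL(\calP\|\calQ)\leq\|h_\calP\|^2 .
\end{equation}

\paragraph{Learning problem.} A test $\phi(\s{A},\s{B})\in[0,1]$ is the probability of rejecting $\calH_0$. It may depend on $\calD$ but not on $\calP$. The minimax risk is
\[
\s{R}_n^\star(\calD)\triangleq\inf_\phi\Big\{\E_{\calH_0}\phi+\sup_{\calP\in\calD}\E_{\calH_1,\calP}(1-\phi)\Big\}.
\]
We say that \emph{strong detection is possible} if $\s{R}_n^\star\to0$, and that \emph{weak detection is impossible} if $\s{R}_n^\star\to1$.

\section{Main Results}

A \emph{prior} is a finitely supported probability measure on $\calD$. For an integer $m\geq0$, define
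\[
\s{k}_m(\Pi)\triangleq\dKL\big(\E_{\calP\sim\Pi}\calP^{\otimes m}\,\big\|\,\calQ^{\otimes m}\big),\qquad
\s{K}_m(\calD)\triangleq\inf_\Pi\s{k}_m(\Pi).
\]

\paragraph{Lower bound.} Our main result is the following.

\begin{theorem}[Weak detection lower bound]\label{thm:lower}
Fix $\epsilon\in(0,1)$. If $\s{K}_m(\calD)\leq n\log n$ for some $m\geq(1+\epsilon)N$, then $\s{R}_n^\star(\calD)\to1$.
\end{theorem}

\paragraph{Upper bound.} Let $\psi$ be a test for $N$ labeled pairs. Its Bonferroni correction is
\begin{equation}\label{eq:bonf}
\phi_\psi(\s{A},\s{B})\triangleq\min\Big\{1,\sum_{\pi\in\mathbb{S}_n}\psi(\s{A},\s{B}^\pi)\Big\}.
\end{equation}

\begin{theorem}[Universal strong detection]\label{thm:upper}
Fix $\epsilon\in(0,1)$. If $\s{K}_m(\calD)\geq n\log n$ for some $m\leq(1-\epsilon)N$, then $\s{R}_n^\star(\calD)\to0$. This is achieved by \eqref{eq:bonf}, for a labeled test $\psi$ of level $n^{-n}$.
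\end{theorem}

The ratio $\s{K}_m/m$ is nondecreasing (Lemma~\ref{lem:convex}). The two theorems therefore determine the critical number of vertices up to a factor $1+o(1)$.

\begin{rmk}
If $\calD=\{\calP\}$, then $\s{K}_m=m\,\dKL(\calP\|\calQ)$, and the threshold is $\dKL(\calP\|\calQ)=2\log n/n$. Even in this case, $\Lambda=n^{o(1)}$ cannot be relaxed to $\Lambda=n^{\alpha}$ for any fixed $\alpha\in(0,1)$. Indeed, by \cite{DingDu}, graphs subsampled from $G(n,n^{-\alpha})$ become detectable at a strictly smaller multiple of $\log n/n$, because their intersection has a subgraph that is denser than the whole.
\end{rmk}

\paragraph{Evaluating the threshold.} Up to a factor $O(\Lambda)$ in the sample size, $\s{K}_m$ depends only on the Hilbert-space geometry of the class. For $s\geq0$, let
\[
\s{J}_s(\calD)\triangleq\inf_\Pi\ \log\E_{(\calP,\calP')\sim\Pi\times\Pi}\exp\big(s\langle h_\calP,h_{\calP'}\rangle\big).
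\]

\begin{theorem}[Tightness of the second moment]\label{thm:second}
For every $m\geq1$,
\[
\s{J}_{m/(15\Lambda)}(\calD)-2\log\Lambda\ \leq\ \s{K}_m(\calD)\ \leq\ \s{J}_m(\calD).
\]
\end{theorem}

We give two applications, proved in Appendix~\ref{app}. In both, $\Lambda\geq2$ is a constant, and $\calD$ consists of all distributions of the stated type with $1/\Lambda\leq\calL_\calP\leq\Lambda$ and $\dKL(\calP\|\calQ)\geq I$. We call $I^\star$ the \emph{sharp threshold} if, for every fixed $\epsilon>0$, strong detection is possible for $I\geq(1+\epsilon)I^\star$ and weak detection is impossible for $I\leq(1-\epsilon)I^\star$. The constants $c,C>0$ depend only on the fixed parameters.

\begin{corollary}[Finite alphabets]\label{cor:alphabet}
Let $\mu=\nu$ be uniform on $k=k(n)\geq2$ symbols.
\begin{enumerate}
\item[(a)] If $k^2/(n\log n)\to\gamma\in[0,\infty)$, the sharp threshold is $2\tau\log n/n$. Here $\tau=1$ if $\gamma=0$, and otherwise $\tau>1$ is the positive root of
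\[
\tau-\frac\gamma2\log\Big(1+\frac{2\tau}{\gamma}\Big)=1 .
\]
\item[(b)] For arbitrary $k$, let $I_0\triangleq\frac{\log n}{n}+\frac{k\sqrt{\log n}}{n^{3/2}}$. Strong detection is possible if $I\geq CI_0$, and weak detection is impossible if $I\leq c\min\{I_0,1\}$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Smooth densities]\label{cor:smooth}
Fix an integer $d\geq1$ and $\beta,H>0$. Let $\mu=\nu$ be uniform on $[0,1]^d$, and require that $h_\calP$ have $\beta$-H\"older norm at most $H$.
\begin{enumerate}
\item[(a)] If $\beta\geq d$, the sharp threshold is $2\log n/n$, as for known $\calP$.
\item[(b)] If $\beta<d$, let $I_0\triangleq(n^{-3}\log n)^{\beta/(2\beta+d)}$, which is polynomially larger than $\log n/n$. Strong detection is possible if $I\geq CI_0$, and weak detection is impossible if $I\leq cI_0$.
\end{enumerate}
\end{corollary}

\begin{rmk}[Unknown marginals]\label{rmk:marg}
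All our lower bounds apply a fortiori if the marginals are unknown. They remain tight in the following two cases (see Appendix~\ref{app:marg}). For real weights with unknown continuous marginals, whose copula satisfies the conditions of Corollary~\ref{cor:smooth} with $d=\beta=1$, a rank test attains the threshold $2\log n/n$. For completely unknown distributions on $[k]\times[k]$ with $k=o(n^{3/2}/\sqrt{\log n})$, the smallest detectable total variation distance from independence has order $\sqrt{I_0}$, with $I_0$ as in Corollary~\ref{cor:alphabet}.
\end{rmk}

\section{Proofs}

\subsection{R\'enyi divergences of mixtures}

This subsection concerns labeled data only. Fix a prior $\Pi$. The likelihood ratio of a finite sample $\omega=(z_1,\dots,z_m)$ of pairs is
\[
L(\omega)\triangleq\E_{\calP\sim\Pi}\prod_{i\leq m}\calL_\calP(z_i).
\]
Let $\calQ_s$ and $\calP_s$ be the laws of an i.i.d.\ sample of size $\Poi(s)$ from $\calQ$ and $\calP$. These are Poisson processes with intensities $s\calQ$ and $s\calP$, and the mixture $\E_\Pi\calP_s$ has density $L$ with respect to $\calQ_s$. For $a\in[-\frac12,1]$, define
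\[
M(s,a)\triangleq\E_{\calQ_s}L^{1+a},\qquad D_\Pi(s,a)\triangleq\frac1a\log M(s,a),
\]
with $D_\Pi(s,0)\triangleq\E_{\calQ_s}[L\log L]$. This is the R\'enyi divergence of order $1+a$. Since $L\leq\Lambda^m$ on samples of size $m$, dominated convergence justifies the differentiations in $s$ and $a$ below. It also shows that $D_\Pi(s,a)$ is jointly continuous in $(\Pi,s,a)$ when $\Pi$ ranges over the priors on a fixed finite set.

\begin{lemma}\label{lem:convex}
The sequence $\s{k}_m=\s{k}_m(\Pi)$ is nondecreasing and convex, with $\s{k}_0=0$. Moreover, for $m\geq1$,
\begin{align}
D_\Pi(s,0)&\geq(s/m)\,\s{k}_m&&\text{for }s\geq m,\label{eq:poi1}\\
D_\Pi(s,0)&\leq(s/m)\,\s{k}_m+s\log\Lambda\cdot\pr[\Poi(s)\geq m]&&\text{for all }s.\label{eq:poi2}
\end{align}
\end{lemma}

\begin{proof}
Let $Z_0,Z_1,\dots$ be drawn from the mixture. By the chain rule and exchangeability, $\s{k}_{m+1}-\s{k}_m$ is the expected divergence of the conditional law of $Z_0$ given $Z_1,\dots,Z_m$ from $\calQ$. This is nonnegative, and it is nondecreasing in $m$ by convexity of the divergence. Since $D_\Pi(s,0)=\E\,\s{k}_{\Poi(s)}$, Jensen's inequality gives \eqref{eq:poi1}. For \eqref{eq:poi2}, use $\s{k}_j\leq(j/m)\s{k}_m$ for $j\leq m$, and $\s{k}_j\leq j\log\Lambda$ for $j>m$.
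\end{proof}

We next compute the derivatives of $D=D_\Pi$ for $a\neq0$. Let $w(z)\triangleq L(\omega,z)/L(\omega)$ be the predictive density of one more pair, with $w\equiv1$ if $L(\omega)=0$. Then $0\leq w\leq\Lambda$ and $\int w\,\mathrm{d}\calQ=1$. Let $\widetilde\E$ denote expectation under $L^{1+a}\calQ_s/M$, and put
\[
g_a(w)\triangleq\frac{w^{1+a}-1-(1+a)(w-1)}{a}=(1+a)\int_1^w(w-t)t^{a-1}\,\mathrm{d}t\ \geq0 .
\]
Differentiating the Poisson weights gives $\partial_sM=\E_{\calQ_s}[L^{1+a}\int(w^{1+a}-1)\,\mathrm{d}\calQ]$. Also, $\widetilde\E\log L=\partial_a\log M=D+a\,\partial_aD$. Hence
\begin{equation}\label{eq:derivs}
\begin{gathered}
\partial_sD=\widetilde\E\int g_a(w)\,\mathrm{d}\calQ,\qquad
a^2\partial_aD=\frac{\Ent_{\E_\Pi\calP_s}(L^a)}{M},\\
D+a(1+a)\,\partial_aD=\frac{\Ent_{\calQ_s}(L^{1+a})}{M}.
\end{gathered}
\end{equation}
In particular, $D$ is nondecreasing in $s$ and in $a$. Direct calculation gives
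\begin{equation}\label{eq:gid}
w\,\varphi(w^a)=a^2\partial_ag_a(w),\qquad\varphi(w^{1+a})=g_a(w)+a(1+a)\,\partial_ag_a(w).
\end{equation}
Differentiate the integral formula for $g_a$, and use $1/(1+a)\leq2$ and $\log t\leq\log\Lambda$. This gives
\begin{equation}\label{eq:kappa}
\partial_ag_a(w)\leq\kappa\,g_a(w)\quad\text{for }0\leq w\leq\Lambda,\qquad\text{where }\kappa\triangleq2+\log\Lambda=o(\log n).
\end{equation}

We use the modified logarithmic Sobolev inequality of \cite{Wu}: for a Poisson process with intensity $\xi$ and a positive integrable functional $F$,
\begin{equation}\label{eq:LSI}
\Ent(F)\leq\E\int F(\omega)\,\varphi\Big(\frac{F(\omega,z)}{F(\omega)}\Big)\,\xi(\mathrm{d}z).
\end{equation}
It also applies to $F=L^{1+a}$, which may vanish. To see this, apply it to $F+\eta$ and let $\eta\downarrow0$, noting that $F(\omega)=0$ forces $F(\omega,z)=0$.

For a finite set $\calD_0\subset\calD$, let $V(s,a)$ be the minimum of $D_\Pi(s,a)$ over priors on $\calD_0$.

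\begin{lemma}[Changing the order at the optimal prior]\label{lem:opt}
For $-\frac12\leq a\leq b\leq1$ and $s>0$,
\[
V\big(se^{-\kappa(b-a)},b\big)\leq V(s,a).
\]
\end{lemma}

\begin{proof}
Let $a\neq0$, and let $\Pi$ attain $V(s,a)$. For $\calP$ in the support of $\Pi$, the derivative of $M$ with respect to the weight $\Pi(\calP)$ is $(1+a)\E_{\calP_s}L^a$. It is finite because $\mathrm{d}\calP_s/\mathrm{d}\calQ_s\leq L/\Pi(\calP)$. By optimality these derivatives are all equal, so
\[
\E_{\calP_s}L^a=M\qquad\text{for every }\calP\text{ in the support of }\Pi .
\]
Consequently, the entropy of $L^a$ under the mixture equals the average of its entropies under the components. Each component is a Poisson process, under which $L>0$ almost surely. By \eqref{eq:LSI},
\begin{align*}
\Ent_{\E_\Pi\calP_s}(L^a)=\E_\Pi\Ent_{\calP_s}(L^a)
&\leq s\,\E_\Pi\E_{\calP_s}\Big[L^a\int\varphi(w^a)\,\mathrm{d}\calP\Big]\\
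&=sM\,\widetilde\E\int w\,\varphi(w^a)\,\mathrm{d}\calQ .
\end{align*}
The last step uses $\E_\Pi[\calL_\calP(z)\prod_i\calL_\calP(z_i)]=L(\omega)w(z)$. By \eqref{eq:derivs}--\eqref{eq:kappa}, we conclude that $\partial_aD_\Pi\leq\kappa s\,\partial_sD_\Pi$ at the point $(s,a)$.

Now fix $s_0$, and consider the continuous function $v(a)\triangleq V(s_0e^{-\kappa a},a)$. For $a\neq0$, bound $v(a+\delta)$ from above using the prior that attains $v(a)$. The inequality just proved gives $v(a+\delta)\leq v(a)+o(\delta)$ as $\delta\downarrow0$. A continuous function whose upper right derivative is nonpositive, except at one point, is nonincreasing.
\end{proof}

The optimal prior changes with $(s,a)$. The next lemma lets us use a single prior at all smaller sample sizes.

\begin{lemma}[Changing the order at a fixed prior]\label{lem:fixed}
For every prior $\Pi$, $0<a\leq b\leq1$ and $0<r\leq1$,
\begin{align}
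D_\Pi(rs,a)&\leq r^{1/(1+2a\kappa)}D_\Pi(s,a),\label{eq:fixed1}\\
D_\Pi\big(s\,\tfrac ab\,e^{-2\kappa(b-a)},b\big)&\leq D_\Pi(s,a).\label{eq:fixed2}
\end{align}
\end{lemma}

\begin{proof}
Apply \eqref{eq:LSI} to $L^{1+a}$ under $\calQ_s$. By \eqref{eq:derivs}--\eqref{eq:kappa}, and since $\partial_aD\geq0$,
\[
D+a\,\partial_aD\ \leq\ D+a(1+a)\,\partial_aD\ \leq\ s\,\widetilde\E\int\varphi(w^{1+a})\,\mathrm{d}\calQ\ \leq\ (1+2a\kappa)\,s\,\partial_sD .
\]
Dropping $a\,\partial_aD$ shows that $s^{-1/(1+2a\kappa)}D$ is nondecreasing in $s$, which is \eqref{eq:fixed1}. The display also reads $\partial_a(aD)\leq(1/a+2\kappa)\,s\,\partial_s(aD)$. So $aD$ is nonincreasing in $a$ along each curve on which $sae^{2\kappa a}$ is constant. This gives \eqref{eq:fixed2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Preliminaries on permutations}

Let $\sigma\in\mathbb{S}_n$, and let $e$ be an edge whose endpoints lie in cycles of lengths $i\leq j$. The orbit of $e$ under $\sigma$ has length $\operatorname{lcm}(i,j)\geq j$, with one exception. If the endpoints are opposite points of one even cycle, the orbit has length $j/2$. We call such edges \emph{antipodal}. An even cycle of length $j$ has $j/2$ of them.

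We use three facts about characters. Let $\chi_\lambda$ denote an irreducible character and $d_\lambda$ its degree.
\begin{enumerate}
\item[(F1)] A positive definite class function on a finite group is a nonnegative combination of irreducible characters.
\item[(F2)] If $\tau$ is uniform on $\mathbb{S}_m$, then $\E\chi_\lambda(\tau^2)=1$. This is the Frobenius--Schur formula, since all representations of $\mathbb{S}_m$ are real.
\item[(F3)] (Fomin and Lulov \cite{FL}.) If $\tau\in\mathbb{S}_{q\ell}$ consists of $q$ cycles of length $\ell$, then
\[
|\chi_\lambda(\tau)|\leq\frac{q!\,\ell^q}{((q\ell)!)^{1/\ell}}\,d_\lambda^{1/\ell}.
\]
By Stirling's bounds, the prefactor is at most $e\sqrt q$.
\end{enumerate}
Finally, the number of cycles $c(\tau)$ of a uniform $\tau\in\mathbb{S}_m$ satisfies, for $y\geq1$,
\begin{equation}\label{eq:cycles}
\E y^{c(\tau)}=\prod_{i\leq m}\Big(1+\frac{y-1}{i}\Big)\leq e^{(y-1)(1+\log m)},\qquad
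\pr[c(\tau)=c]\leq\frac{(1+\log m)^c}{c!}.
\end{equation}
The second bound holds because this probability is the coefficient of $t^m$ in $(\sum_{i\leq m}t^i/i)^c/c!$.

\subsubsection{The contribution of one orbit}

\begin{lemma}\label{lem:orbit}
Let $O$ be a cycle of length $\ell$ of an arbitrary permutation $\tau$ of the edges, and let $\calP,\calP'\in\calD$. Then
\[
\E_{\calH_0}\prod_{e\in O}\calL_\calP(\s{A}_e,\s{B}_e)\,\calL_{\calP'}(\s{A}_e,\s{B}_{\tau e})\leq\min\big\{\Lambda,\ 1+\Lambda(1-1/\Lambda)^{2\ell-2}\big\}.
\]
The products belonging to different cycles are independent under $\calH_0$.
\end{lemma}

\begin{proof}
The product involves only the weights indexed by $O$, which gives independence. Its $2\ell$ kernels form a cycle. If we bound one of them by $\Lambda$, the rest form a path and integrate to one. This gives the first bound.

Let $T,T'$ be the operators with kernels $h_\calP,h_{\calP'}$. They and their adjoints annihilate constants, so the expectation equals $1+\operatorname{tr}((TT'^*)^\ell)$. Their Hilbert--Schmidt norms are at most $\sqrt\Lambda$, and their operator norms are at most $1-1/\Lambda$. This gives the second bound.
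\end{proof}

Put $R\triangleq\lceil5\Lambda\log n\rceil+2=n^{o(1)}$. For large $n$, the bound in Lemma~\ref{lem:orbit} is at most $1+n^{-3}$ whenever $\ell\geq R/2$.

\subsubsection{The prior and the truncation}

Let
\[
x\triangleq(1-\epsilon/4)\,n\log n+2,\qquad a\triangleq\epsilon/(6\kappa),
\]
so that $1/a=o(\log n)$. Choose a prior $\Pi_0$ with $\s{k}_m(\Pi_0)\leq n\log n+1$. By \eqref{eq:poi2}, $D_{\Pi_0}((1+\epsilon/2)N,0)\leq x$ for large $n$. Apply Lemma~\ref{lem:opt} on the support of $\Pi_0$, noting that $e^{\kappa a}\leq1+\epsilon/2$. We obtain a prior $\Pi$ with
\begin{equation}\label{eq:prior}
D_\Pi(N,a)\leq x .
\end{equation}
We use this prior from now on. For $U\subset[n]$, write $L_U\triangleq L((\s{A}_e,\s{B}_e)_{e\in E(U)})$. Let $\pr_\Pi$ be the law of $(\s{A},\s{B})$ when $\calP\sim\Pi$ and $\pi$ is the identity.

\begin{lemma}\label{lem:trunc}
There are events $\calE_U$, $U\subset[n]$, each determined by the value of $L_U$, such that the following hold for large $n$.
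\begin{enumerate}
\item[(a)] The event $\calE\triangleq\bigcap_U\calE_U$ satisfies $\pr_\Pi(\calE)=1-o(1)$.
\item[(b)] For every $U$, we have $\E_{\calH_0}[L_U^2\Ind_{\calE_U}]\leq2n^{(1-\epsilon/5)|U|}$.
\item[(c)] Uniformly over $|U|\leq n^{1-\epsilon/20}$, we have $\E_{\calH_0}L_U^2\leq\exp(|U|^2n^{-1+o(1)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The empty set needs no truncation. Let $u=|U|\geq1$ and $\theta=u/n$, and put
\[
b\triangleq\min\big\{1,\ a\big(1+\tfrac12\log(1/\theta)\big)\big\}.
\]
Since $a\kappa\leq1/6$, \eqref{eq:fixed1} and \eqref{eq:prior} give $D_\Pi(\theta^{4/3}N,a)\leq\theta x$. Moreover, $\frac ab e^{-2\kappa(b-a)}\geq\theta^{1/2}\theta^{1/6}$. So \eqref{eq:fixed2} gives $D_\Pi(\theta^2N,b)\leq\theta x$.

By Jensen's inequality, the $(1+b)$th moment of $L$ under the null is nondecreasing in the sample size. A $\Poi(\theta^2N)$ variable is at least $\binom u2$ with probability at least $1/2$, since $\binom u2$ is an integer not exceeding its mean. Therefore
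\begin{equation}\label{eq:mom}
\E_{\calH_0}L_U^{1+b}\leq2e^{b\theta x}.
\end{equation}

If $b=1$, let $\calE_U$ be the sure event. This includes all $u<\sqrt n$, because $1/a=o(\log n)$. If $b<1$, let $\calE_U\triangleq\{\log L_U\leq\theta x+4u/a\}$. In this case, Markov's inequality and \eqref{eq:mom} give
\[
\pr_\Pi(\calE_U^c)\leq2e^{-4ub/a}=2e^{-4u}\theta^{2u}.
\]
There are at most $(e/\theta)^u$ sets of size $u$. Thus $\pr_\Pi(\calE^c)\leq\sum_{u\geq\sqrt n}2e^{-3u}$, which proves (a).

In both cases, $\E_{\calH_0}[L_U^2\Ind_{\calE_U}]\leq2\exp(\theta x+4u/a)$. This follows from \eqref{eq:mom} if $b=1$, and from $\E_{\calH_0}L_U=1$ otherwise. Since $x/n+4/a\leq(1-\epsilon/5)\log n$, we get (b).

For (c), let $s_1\triangleq Nae^{-2\kappa}=n^{2-o(1)}$. Let $Y\triangleq\langle h_\calP,h_{\calP'}\rangle\geq-1$, where $\calP,\calP'\sim\Pi$ are independent. By \eqref{eq:fixed2} with $b=1$, we have $\log\E e^{s_1Y}=D_\Pi(s_1,1)\leq x$. For $j=\binom u2\leq s_1$, Jensen's inequality gives
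\[
\E_{\calH_0}L_U^2=\E(1+Y)^j\leq\E e^{jY}\leq e^{xj/s_1}.\qedhere
\]
\end{proof}

Let $f\triangleq L_{[n]}\Ind_\calE$ and $\bar f\triangleq\E_\pi f(\s{A},\s{B}^\pi)$. The likelihood ratio of \eqref{eq:test} under the prior $\Pi$ is $\bar L=\E_\pi L_{[n]}(\s{A},\s{B}^\pi)\geq\bar f$. We have $\E_{\calH_0}\bar f=\pr_\Pi(\calE)\to1$, and
\[
\E_{\calH_0}\bar f^2=\E_{\sigma\sim\s{Unif}(\mathbb{S}_n)}F(\sigma),\qquad F(\sigma)\triangleq\E_{\calH_0}\big[f(\s{A},\s{B})f(\s{A},\s{B}^\sigma)\big].
\]
It suffices to prove that
\begin{equation}\label{eq:goal}
\E_\sigma F(\sigma)\leq1+o(1).
\end{equation}
Indeed, we then have $\E_{\calH_0}|\bar L-1|\leq\E_{\calH_0}(\bar L-\bar f)+\|\bar f-1\|\to0$, and $\s{R}_n^\star\geq1-\frac12\E_{\calH_0}|\bar L-1|$.

\subsubsection{Bounding the truncated second moment}

Fix $\sigma$ with $c$ cycles. Let $U_j$ be the set of vertices in cycles of length at most $j$, and define
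\[
f_\sigma\triangleq L_{U_R}\prod_{j\leq R}\Ind_{\calE_{U_j}},\qquad
G(\tau)\triangleq\E_{\calH_0}\big[f_\sigma(\s{A},\s{B})f_\sigma(\s{A},\s{B}^\tau)\big],
\]
where $\tau$ is any permutation of the edge set $E(U_R)$.

In $F(\sigma)$, drop all indicators except those of $\calE_{U_1},\dots,\calE_{U_R}$, and write the two likelihood ratios as averages over $\calP$ and $\calP'$. The remaining indicators involve only $E(U_R)$, which is invariant under $\sigma$. Every orbit outside $E(U_R)$ has length at least $R/2$. Integrating these orbits out by Lemma~\ref{lem:orbit}, we get
\begin{equation}\label{eq:FG}
F(\sigma)\leq(1+n^{-3})^NG(\sigma)\leq e^{1/n}G(\sigma).
\end{equation}

\begin{lemma}\label{lem:many}
Uniformly in $\sigma$, we have $G(\sigma)\leq\exp(n^{o(1)})\,\Lambda^c\,n^{(1-\epsilon/5)c}$.
\end{lemma}

\begin{proof}
\emph{Step 1: expansion in characters.} Partition $E(U_R)$ into blocks according to two numbers: the larger of the cycle lengths of the two endpoints, and the length of the edge orbit. Denote these numbers for block $i$ by $j_i$ and $\ell_i$, and let $r_i\triangleq\min\{j_i,\ell_i\}\leq R$. There are at most $2R^2$ blocks, and each $E(U_j)$ with $j\leq R$ is a union of blocks. On block $i$, all cycles of $\sigma$ have length $\ell_i$.

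Let $\Gamma$ be the product of the symmetric groups of the blocks. It acts unitarily on $L^2(\pr_{\calH_0})$ in two commuting ways, by permuting the weights of $\s{A}$ or those of $\s{B}$. Denote these representations by $S_\tau$ and $T_\tau$. Then $G(\tau)=\langle f_\sigma,T_\tau f_\sigma\rangle$, so $G$ is positive definite on $\Gamma$. Each $L_{U_j}$ is a symmetric function of its pairs, so $S_\eta T_\eta f_\sigma=f_\sigma$ for all $\eta\in\Gamma$. Hence
\[
G(\eta^{-1}\tau\eta)=\langle T_\eta f_\sigma,T_\tau T_\eta f_\sigma\rangle=\langle S_\eta^{-1}f_\sigma,T_\tau S_\eta^{-1}f_\sigma\rangle=G(\tau).
\]
By (F1), there are coefficients $\alpha_\lambda\geq0$, indexed by tuples $\lambda=(\lambda_i)$, such that
\[
G(\tau)=\sum_\lambda\alpha_\lambda\prod_i\chi_{\lambda_i}(\tau_i)\qquad\text{for all }\tau=(\tau_i)\in\Gamma.
\]

\emph{Step 2: interpolation.} Put $p_j\triangleq\frac1j-\frac1{j+1}$ for $1\leq j<R$, and $p_R\triangleq\frac1R$. Then $\sum_{j\geq r}p_j=1/r$ for every $r\leq R$. In particular, the $p_j$ sum to one. Apply (F3), with $e\sqrt N\leq2n$ and $r_i\leq\ell_i$, and then H\"older's inequality:
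\begin{equation}\label{eq:holder}
G(\sigma)\leq(2n)^{2R^2}\sum_\lambda\alpha_\lambda\prod_id_{\lambda_i}^{1/r_i}\leq(2n)^{2R^2}\prod_{j\leq R}W_j^{p_j},
\qquad W_j\triangleq\sum_\lambda\alpha_\lambda\prod_{i:\,r_i\leq j}d_{\lambda_i}.
\end{equation}

\emph{Step 3: each $W_j$ is again a second moment.} Define a random $\tau\in\Gamma$ as follows. It is the identity on the blocks with $r_i\leq j$. On every other block, it is the square of an independent uniform permutation. By (F2), $W_j=\E\,G(\tau)$.

The blocks with $r_i\leq j$ consist of $E(U_j)$ and at most $v_j$ further edges. Here $v_j$ is the number of antipodal edges in $E(U_R)$ whose orbit under $\sigma$ has length at most $j$. In $G(\tau)$, keep only one copy of the indicator of $\calE_{U_j}$, and integrate out the cycles of $\tau$ outside $E(U_j)$. By Lemma~\ref{lem:orbit}, each contributes a factor of at most $\Lambda$. What remains is $\E_{\calH_0}[L_{U_j}^2\Ind_{\calE_{U_j}}]$, because $\tau$ fixes $E(U_j)$ pointwise.

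Squaring a permutation at most doubles its number of cycles. So, by \eqref{eq:cycles}, each randomly permuted block contributes at most $\exp(\Lambda^2(1+\log N))$ in expectation. By Lemma~\ref{lem:trunc}(b),
\begin{equation}\label{eq:W}
W_j\leq\exp\big(2R^2\Lambda^2(1+\log N)\big)\cdot\Lambda^{v_j}\cdot2n^{(1-\epsilon/5)|U_j|}.
\end{equation}

\emph{Step 4: counting.} A cycle of $\sigma$ of length $\ell\leq R$ contributes $\ell\sum_{j\geq\ell}p_j=1$ to $\sum_jp_j|U_j|$. If $\ell$ is even, it also contributes $\frac\ell2\sum_{j\geq\ell/2}p_j=1$ to $\sum_jp_jv_j$. Both sums are therefore at most $c$. Substituting \eqref{eq:W} into \eqref{eq:holder} proves the lemma, since $R$ and $\Lambda$ are $n^{o(1)}$.
\end{proof}

We now prove \eqref{eq:goal} by splitting according to the number of cycles.

\paragraph{Case I: $c\leq n^{1-\epsilon/10}$.} Here $|U_R|\leq Rc\leq n^{1-\epsilon/20}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:trunc}(c), for large $n$,
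\[
G(\sigma)\leq\E_{\calH_0}L_{U_R}^2\leq\exp\big(c^2n^{-1+o(1)}\big)\leq\exp\big(c\,n^{-\epsilon/20}\big).
\]
By \eqref{eq:FG} and the first bound in \eqref{eq:cycles}, these permutations contribute at most $1+o(1)$ to $\E_\sigma F(\sigma)$.

\paragraph{Case II: $c>n^{1-\epsilon/10}$.} By \eqref{eq:FG} and Lemma~\ref{lem:many}, $F(\sigma)\leq n^{(1-\epsilon/5+o(1))c}$. By the second bound in \eqref{eq:cycles}, the probability of having $c$ cycles is at most
\[
\big(e(1+\log n)/c\big)^c\leq n^{-(1-\epsilon/10-o(1))c}.
\]
Both estimates are uniform in $c$. These permutations therefore contribute at most $\sum_{c\geq1}n^{-\epsilon c/20}=o(1)$. This proves \eqref{eq:goal}, and hence Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

First fix a finite set $\calD_0\subset\calD$. Let $a\triangleq\epsilon/(3\kappa)$, $s_0\triangleq(1-2\epsilon/3)N$, and $s\triangleq s_0e^{\kappa a}$. Then $s_0\geq(1+\epsilon/3)m$ and $s\leq e^{-\epsilon/3}N$. By Lemma~\ref{lem:opt} and \eqref{eq:poi1},
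\[
V(s,-a)\geq V(s_0,0)\geq(1+\epsilon/3)\,n\log n .
\]
Let $\Pi$ attain $V(s,-a)$, so that it maximizes the concave function $\E_{\calQ_s}L^{1-a}$. The one-sided derivative in the direction of any $\calP\in\calD_0$ is nonpositive. Computing it by monotone convergence gives
\[
\E_{\calP_s}L^{-a}\leq\E_{\calQ_s}L^{1-a}=e^{-aV(s,-a)}\qquad\text{for all }\calP\in\calD_0 .
\]

Given $N$ labeled pairs, draw $j\sim\Poi(s)$. Reject if $j\leq N$ and the first $j$ pairs satisfy $L\geq n^n$. By Markov's inequality, this test $\psi$ satisfies
\begin{equation}\label{eq:errors}
\E_{\calQ^{\otimes N}}\psi\leq n^{-n},\qquad
\E_{\calP^{\otimes N}}(1-\psi)\leq\exp\Big(-\frac{\epsilon^2n\log n}{9\kappa}\Big)+\pr\big[\Poi(s)>N\big]
\end{equation}
for all $\calP\in\calD_0$. The last bound is $o(1)$ and does not depend on $\calD_0$.

The tests form a weak-$*$ compact subset of $L^\infty(\calQ^{\otimes N})$, and each constraint in \eqref{eq:errors} is weak-$*$ closed. Hence a single $\psi$ satisfies \eqref{eq:errors} for all $\calP\in\calD$. The test $\phi_\psi$ in \eqref{eq:bonf} has Type-I error at most $n!/n^n\to0$. It is at least $\psi(\s{A},\s{B}^\pi)$ for the true $\pi$, so its Type-II error is at most that of $\psi$.\qed

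\subsection{Proof of Theorem~\ref{thm:second}}

For every prior, $D_\Pi(s,1)=\log\E\exp(s\langle h_\calP,h_{\calP'}\rangle)$. The upper bound follows from $\s{k}_m(\Pi)\leq D_\Pi(m,0)\leq D_\Pi(m,1)$.

For the lower bound, fix $\Pi$ and apply Lemma~\ref{lem:opt} on its support. Since $2e^\kappa=2e^2\Lambda\leq15\Lambda$, \eqref{eq:poi2} gives
\[
\s{J}_{m/(15\Lambda)}\leq V\Big(\frac{m}{15\Lambda},1\Big)\leq V\Big(\frac m2,0\Big)\leq\s{k}_m(\Pi)+\frac m2\log\Lambda\cdot\pr\big[\Poi(m/2)\geq m\big].
\]
The last probability is at most $e^{-m/6}$, and $\frac m2e^{-m/6}\leq2$.\qed

\section{Conclusion and Outlook}

We found the sharp threshold for detecting an unknown dependency between two weighted random graphs, for every class satisfying \eqref{eq:assume}. The unknown distribution enters only through the labeled quantity $\s{K}_m$, and the unknown permutation only through its entropy. Three questions remain open.
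\begin{enumerate}
\item Theorem~\ref{thm:upper} assumes known marginals, and Remark~\ref{rmk:marg} removes this assumption only in two cases. In general, we expect the threshold to involve the convex hull of the null distributions as well.
\item When likelihood ratios are polynomially large, dense subgraphs matter even for known $\calP$. What replaces \eqref{eq:intro} for composite classes in that regime?
\item The test \eqref{eq:bonf} is not computationally efficient. What does not knowing $\calP$ cost a polynomial-time test?
\end{enumerate}

\appendix
\section{Finite Alphabets and Smooth Densities}\label{app}

Throughout the appendix, $\Lambda$ is a constant.

\begin{lemma}\label{lem:dim}
Suppose that there is an $r$-dimensional subspace of $L^2(\calQ)$ on which every $h_\calP$, $\calP\in\calD$, has a projection of squared norm at least $I$. Then strong detection is possible if $I\geq C\big(\frac{\log n}{n}+\frac{\sqrt{r\log n}}{n^{3/2}}\big)$.
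\end{lemma}

\begin{proof}
We use Welch's argument \cite{Welch}. Fix a prior, let $Y=\langle h_\calP,h_{\calP'}\rangle$, and let $v$ be the projection of $h_\calP$. Every moment $\E Y^i=\|\E h_\calP^{\otimes i}\|^2$ is nonnegative, and $\E Y^{2j}\geq\|\E v^{\otimes2j}\|^2$. The tensor $\E v^{\otimes2j}$ is a positive semidefinite operator on the symmetric $j$-tensors. Its trace is at least $I^j$, and its rank is at most $\binom{r+j-1}{j}\leq(r+j)^j/j!$. Hence
\[
\E e^{sY}\geq\frac{s^{2j}\,\E Y^{2j}}{(2j)!}\geq\frac{(sI)^{2j}\,j!}{(2j)!\,(r+j)^j}\geq\Big(\frac{(sI)^2}{2j(r+j)}\Big)^j .
\]
Take $j=\lceil2n\log n\rceil$, $m=\lfloor N/2\rfloor$ and $s=m/(15\Lambda)$. For large $C$ we get $\s{J}_s\geq j$. Now apply Theorems~\ref{thm:second} and~\ref{thm:upper}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:alphabet}}

Let $\Psi(t)\triangleq t-\frac\gamma2\log(1+2t/\gamma)$, with $\Psi(t)\triangleq t$ if $\gamma=0$. This function is strictly increasing, and $\Psi(\tau)=1$.

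\paragraph{Part (a), upper bound.} Let $I=(1+\epsilon)2\tau\log n/n$. Choose a small constant $\delta>0$ so that $s=(1-\delta)N$ satisfies $sI\geq tn\log n$ for a constant $t>\tau$. Under $\calP_s$, the counts $X_z$ of the $k^2$ cells are independent Poisson variables with means $\lambda\calL_\calP(z)$, where $\lambda=s/k^2\to\infty$.

Put $\Phi_\lambda(y)\triangleq\lambda\varphi(y/\lambda)$. For $X\sim\Poi(\lambda)$, the variable $2\Phi_\lambda(X)$ converges in law to $\chi_1^2$, and Chernoff's bound gives $\pr[\Phi_\lambda(X)\geq y]\leq2e^{-y}$. Thus $\E\Phi_\lambda(X)\to\frac12$, and $\E e^{b\Phi_\lambda(X)}\to(1-b)^{-1/2}$ for fixed $b\in(0,1)$. For $X\sim\Poi(\lambda')$, uniformly in $\lambda'\geq0$,
\[
\E\Phi_\lambda(X)=\Phi_\lambda(\lambda')+\E\Phi_{\lambda'}(X)\geq(1-o(1))\Phi_\lambda(\lambda')+\tfrac12-o(1).
\]
For $\lambda'\geq\lambda/2$ this follows from the limit of the mean. For $\lambda'<\lambda/2$ it follows from $\Phi_\lambda(\lambda')\geq\lambda\varphi(1/2)\to\infty$.

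Also, $\sum_z\Phi_\lambda(\lambda\calL_\calP(z))=s\,\dKL(\calP\|\calQ)$. The Donsker--Varadhan inequality, applied to $b\sum_z\Phi_\lambda(X_z)$, now gives
\[
\frac{D_\Pi(s,0)}{n\log n}\geq bt+\frac\gamma2\big(b+\log(1-b)\big)-o(1),
\]
uniformly over priors. The supremum of the main term over $b$ is $\Psi(t)>1$. By \eqref{eq:poi2}, $\s{K}_m\geq n\log n$ for $m=\lfloor(1-\delta/2)N\rfloor$, and Theorem~\ref{thm:upper} applies.

\paragraph{Part (a), lower bound.} Let $I=(1-\epsilon)2\tau\log n/n$. If $\gamma=0$, apply Theorem~\ref{thm:lower} to a single distribution with $\dKL(\calP\|\calQ)=I$.

If $\gamma>0$, choose $\delta>0$ and $t<\tau$ so that $m=\lceil(1+\delta)N\rceil$ satisfies $\lim mI/(n\log n)<t$. Put $\lambda=m/k^2$, $v=2t/\gamma$ and $r=(k-1)^2$. Let $\xi$ be an isotropic Gaussian vector, with variance $v$ per coordinate, in the $r$-dimensional space of $k\times k$ arrays with zero row and column sums. Condition it on
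\[
\max_z|\xi_z|\leq\log n,\qquad\Big|\sum_z\xi_z^2-vr\Big|\leq k^{3/2},
\]
an event of probability $1-o(1)$. Set $\calL_\calP=1+\xi/\sqrt\lambda$. Then $\calL_\calP=1+o(1)$ uniformly, and $m\,\dKL(\calP\|\calQ)=(1+o(1))vr/2=(t+o(1))n\log n$. In particular, $\calP\in\calD$.

The differential entropy of $\xi$ is $\frac r2\log(2\pi ev)+o(r)$. Given $m$ samples with cell counts $X$, the array $(X-\lambda)/\sqrt\lambda$ is unbiased for $\xi$ and has total variance at most $k^2$. Project it on the space above and multiply by $v/(1+v)$. The resulting estimator has mean squared error at most $(\frac{v}{1+v}+o(1))r$. By the Gaussian maximum entropy bound, the mutual information between $\xi$ and the sample is at least $\frac r2\log(1+v)-o(r)$. Since $\s{k}_m$ equals $m\,\E\dKL(\calP\|\calQ)$ minus this mutual information,
\[
\s{k}_m\leq\tfrac r2\big(v-\log(1+v)\big)+o(r)=(\Psi(t)+o(1))\,n\log n<n\log n .
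\]
By Carath\'eodory's theorem, some finitely supported prior gives the same law to $m$ samples. So Theorem~\ref{thm:lower} applies.

\paragraph{Part (b).} The upper bound is Lemma~\ref{lem:dim} with $r=k^2$, together with \eqref{eq:KLchi}. For the lower bound we use a random sign perturbation, as in \cite{IS,Paninski}. Let $\zeta_i\triangleq\Ind_{\{2i-1\}}-\Ind_{\{2i\}}$ for $1\leq i\leq k/2$, and put
\begin{equation}\label{eq:signs}
h_\calP(y,y')=\delta\sum_{i,j}\xi_{ij}\,\zeta_i(y)\zeta_j(y'),
\end{equation}
where the $\xi_{ij}$ are independent uniform signs and $\delta^2=\min\{I_0,1\}/4$. Then $\|h_\calP\|^2\geq4\delta^2/9$, so $\dKL(\calP\|\calQ)\geq c\min\{I_0,1\}$ by \eqref{eq:KLchi}. Using $\log\cosh y\leq\min\{|y|,y^2/2\}$, we get for $m=2N$ that
\[
\s{K}_m\leq\s{J}_m\leq\min\{m\delta^2,\ 2m^2\delta^4/k^2\}\leq n\log n .
\]
Theorem~\ref{thm:lower} completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:smooth}}

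\paragraph{Part (a).} For the lower bound, use a single distribution with $\dKL(\calP\|\calQ)=I$. For the upper bound, \cite{KT} provides a set $\mathcal N\subset\calD$ whose densities form an $n^{-1/2}$-net of those of $\calD$ in the supremum norm, with $\log|\mathcal N|=O(n^{d/\beta})=O(n)$. If $\calP'\in\mathcal N$ is nearest to $\calP$, then
\begin{equation}\label{eq:net}
\E_\calP\log\calL_{\calP'}=\dKL(\calP\|\calQ)-\dKL(\calP\|\calP')\geq\dKL(\calP\|\calQ)-\Lambda/n .
\end{equation}
Apply the Donsker--Varadhan inequality to the log-likelihood ratio of the uniform prior on $\mathcal N$. This gives $\s{K}_m\geq m(I-\Lambda/n)-\log|\mathcal N|=mI-O(n)$ for $m\leq N$, and Theorem~\ref{thm:upper} applies.

\paragraph{Part (b).} Piecewise polynomials on a grid of mesh $1/k$ form a space of dimension $O(k^{2d})$. This space approximates every $h_\calP$ with squared error $O(k^{-2\beta})$. Take $I=CI_0$, and let $k$ be a large constant multiple of $I^{-1/(2\beta)}$. The projections then have squared norm at least $I/2$, and the condition of Lemma~\ref{lem:dim} holds for large $C$.

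For the lower bound, let $k=\lceil(n^3/\log n)^{1/(4\beta+2d)}\rceil$. Fix a nonzero smooth function $\zeta$ with compact support in $(0,1)^d$, mean zero, and $|\zeta|\leq1$. Use \eqref{eq:signs}, where the $\zeta_i$ are now the copies of $\zeta$ on the $k^d$ grid cubes of $[0,1]^d$, and $\delta=c_0k^{-\beta}$. For a small constant $c_0$, the H\"older and density constraints hold, and $\dKL(\calP\|\calQ)\asymp\delta^2\asymp I_0$. For $m=2N$ we have $\s{K}_m\leq\s{J}_m\leq m^2\delta^4/(2k^{2d})\leq n\log n$. Theorem~\ref{thm:lower} completes the proof.\qed

\subsection{Unknown marginals}\label{app:marg}

Let $d=\beta=1$, so that the densities are Lipschitz, and let $I=(1+\epsilon)2\log n/n$. With the net above, consider
\[
Z\triangleq\max_{\pi\in\mathbb{S}_n}\ \max_{\calP'\in\mathcal N}\ \sum_e\log\calL_{\calP'}(\s{A}_e,\s{B}_{\pi e}).
\]
Under $\calH_0$, Markov's inequality and a union bound give $Z\leq n\log n+O(n)$ with high probability. Under $\calH_1$, take the true $\pi$ and the nearest $\calP'$. Each summand has variance $O(\dKL(\calP\|\calQ))$ by \eqref{eq:KLchi}. So \eqref{eq:net} and Chebyshev's inequality give $Z\geq(1+\epsilon/2)n\log n$ with high probability.

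Now replace each weight by its rank within its own graph, divided by $N$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with high probability this moves every weight by at most $\sqrt{\log n}/n$. The functions $\log\calL_{\calP'}$ are uniformly Lipschitz, so $Z$ changes by $O(n\sqrt{\log n})$. Comparing the rank statistic with $(1+\epsilon/4)n\log n$ therefore achieves strong detection. This statistic is unchanged by increasing transformations of the weights, which proves the first claim of Remark~\ref{rmk:marg}.

For the second claim, \cite{DGKPP} gives a labeled independence test on $[k]\times[k]$ that requires no knowledge of the marginals. It detects total variation distance $\eta$ from independence, with error probabilities at most $\alpha$, from $O\big(\eta^{-2}(k\sqrt{\log(1/\alpha)}+\log(1/\alpha))\big)$ samples. With $\alpha=n^{-n}$, its correction \eqref{eq:bonf} succeeds once $\eta^2\geq CI_0$. Conversely, the distributions \eqref{eq:signs} form an undetectable class, and they lie at total variation distance at least $2\delta/9\asymp\sqrt{I_0}$ from $\calQ$.

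\end{document}
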